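# A sharp limit on detecting short-term interactions in logistic networks from a few neurons at a time

Claude

*Autonomous unpublished manuscript*

**Abstract** Correlograms examine two or three neurons at a time, whereas logistic regression examines the ensemble. We study what is lost by looking at only $k$ neurons, in stationary logistic networks with one bin of memory. Let $D(k)=2k-3$ for even $k$ and $D(k)=2k-4$ for odd $k$. If a neuron has at most $D(k)$ inputs, moments of order $k$ determine its coefficients, with an error bound for its linear predictor that does not depend on the rest of the network. With $D(k)+1$ inputs no such bound exists. For all small $\varepsilon$ we construct two networks, of size polylogarithmic in $1/\varepsilon$ and with coefficients $O(\log(1/\varepsilon))$, only one of which contains a certain interaction. Recording $k$ neurons at a time needs order $1/\varepsilon$ bins to find this interaction, while $L_1$-regularized logistic regression on a suitable set of at most $2k$ neurons needs a bounded number. The strength of the interaction and an upper bound on all firing rates can be prescribed. We also construct two networks, with firing probability $1/2$, whose correlation functions of orders two and three agree exactly at every lag, although more than a fifth of the interactions of each are absent from the other.

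## 1 Introduction

A basic task in the analysis of multi-electrode recordings is to decide which neurons act directly on which others. The classical tools are the cross-correlogram (Perkel et al. 1967), the joint peri-stimulus time histogram (JPSTH) (Gerstein and Perkel 1972), the covariogram (Brody 1999) and the snowflake plot (Perkel et al. 1975). Each involves a pair or a triple of cells.

Zhao et al. (2012) argued that this restriction leaves the results open to confounding by other cells. They proposed an $L_1$-regularized logistic regression on the ensemble (the $L_1L$ method), which generally outperformed the covariogram in their simulations. That comparison used one rule for reading a covariogram, based on peaks and troughs. A better rule might combine all pairs and all lags, and so explain away chains and common inputs. We ask how far any such rule can go, and how few neurons at a time the regression really needs.

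Several results suggest that pairs could be enough. Soudry et al. (2015) used a Gaussian approximation to reduce the logistic likelihood to second-order statistics. Mishchenko (2016) asked which partial recordings identify a network, and showed that pairs suffice in the linear model; Simeon (2026) studied which pairs can be omitted there. In continuous time, direct connections can be isolated from pairs by examining very short time scales (De Santis et al. 2022; Wakhloo and Mizera 2026). For equilibrium Ising models, pair moments determine the couplings, and higher moments serve to make the computation efficient (Jayakumar et al. 2026). The closest negative result that we know comes from learning theory: Birkendorf et al. (1998) showed that decision lists can be learned if and only if about half of the attributes are visible in each example. There the input distribution is arbitrary. In a network, it must be produced by other neurons, which can also be recorded.

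This paper makes three contributions. First, we show that $k$ neurons at a time suffice for a target neuron with at most $D(k)$ inputs. Second, we show that $D(k)$ is the exact limit for guarantees that are uniform over the rest of the network. The lower bound allows whole spike trains and adaptive choice of the recorded cells, and it holds at arbitrarily low firing rates. Third, we give two different networks, with firing probability $1/2$, for which all four classical histograms have exactly the same expected values at all lags.

Section 2 gives the model and the positive result. Section 3 gives the lower bound, and Section 4 the exact example. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 Logistic network model

Let $X_i(t)\in\{0,1\}$ indicate a spike of neuron $i$ in bin $t$, for $i=1,\dots,C$. Given the past, the neurons fire independently, with

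$$P\big(X_c(t)=1\mid\text{past}\big)=\sigma(u),\qquad u=\beta_c+\sum_i\beta_{ci}X_i(t-1),\tag{1}$$

where $\sigma(u)=e^u/(1+e^u)$. This is the model of Zhao et al. (2012) with history windows of one bin and no extrinsic covariates. It is also known as the kinetic Ising model. All coefficients are finite, so there is a unique stationary law, and it has full support. We assume stationarity throughout.

We call $u$ the *predictor* of neuron $c$ and put $\|u\|=|\beta_c|+\sum_i|\beta_{ci}|$. Neuron $i$ is an *input* of $c$ if $\beta_{ci}\ne0$.

The $L_1L$ method maximizes the log-likelihood of neuron $c$ minus $\gamma\sum_i|\beta_{ci}|$. It chooses $\gamma$ by the Bayesian Information Criterion (BIC), and the estimates may then be thresholded. We assume that the candidate values of $\gamma$ include a fixed $\gamma_0>0$.

### 2.2 When $k$ neurons at a time are enough

For $k\ge2$ define

$$D(k)=\begin{cases}2k-3,&k\text{ even},\\ 2k-4,&k\text{ odd}.\end{cases}$$

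**Table 1** The number of inputs that $k$ neurons at a time can resolve

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $D(k)$ | 1 | 2 | 5 | 6 | 9 | 10 |

Let $A$ and $B$ be networks on the same neurons, in which neuron $c$ has predictors $u_A$ and $u_B$. Let $\Delta_k$ be the largest absolute difference between $A$ and $B$ in the expectation of a product of at most $k$ of the variables $X_c(t),X_1(t-1),\dots,X_C(t-1)$.

**Theorem 1** *Suppose that $c$ has at most $D(k)$ inputs in $A$, and that $\|u_A\|,\|u_B\|\le w$. Then*

$$E_B\big[(u_B-u_A)^2\big]\le K\,\Delta_k,\tag{2}$$

*where $K$ depends only on $k$ and $w$. In particular, if $\Delta_k=0$, then $c$ has the same coefficients in both networks.*

The number of inputs in $B$ is unrestricted, as are the number and the coefficients of the other neurons. If the left side of Eq. (2) is at least $v$, then $O(K^2/v^2)$ independent two-bin recordings of some $k$ neurons distinguish $A$ from $B$.

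The idea of the proof is to write the odds $e^{u_A}$ as a ratio of two polynomials, each of degree about half the number of inputs. Clearing the denominator gives an estimating equation of low degree. Reweighting of this kind is familiar from interaction screening (Vuffray et al. 2016). For even $k$, a cancellation of leading terms makes room for one more input.

## 3 A matching lower bound

### 3.1 Network setup

The construction has three parts.

*A local ambiguity* We give neuron $c$ the inputs $x_1,\dots,x_d$, with $d=D(k)+1$. In $B$ it has a further input $x_0$. We find two input distributions, one for each network, under which any $k$ of these cells, including $c$, behave identically. Such pairs are called $k$-wise indistinguishable (Bogdanov et al. 2016).

*A feedback loop* The rest of the network must supply different inputs in $A$ and $B$. We cannot simply wire it differently, because that difference could itself be detected. We therefore use one circuit for both networks. It watches the responses of $c$, works out which network it is in, and supplies the matching distribution.

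*Concealment* The circuit's conclusion must not be visible in any $k$ of its own neurons. We arrange this with the secure computation protocol of Ben-Or et al. (1988). Protecting a circuit against a few probes in this way is an idea of Ishai et al. (2003), and the use of neurons as logic gates goes back to McCulloch and Pitts (1943).

### 3.2 Results

Distances between laws are in total variation.

**Theorem 2** *Fix $k\ge2$, $\delta\ne0$ and $0<p<1/2$, and let $d=D(k)+1$. There are predictors $u_A,u_B$, laws $\mu_A,\mu_B$ of full support on $\{0,1\}^{d+2}$, and a constant $K$, all depending only on $(k,\delta,p)$, with the following property. For every sufficiently small $\varepsilon>0$ there are networks $A$ and $B$, on at most $(\log(1/\varepsilon))^K$ neurons and with coefficients bounded by $K\log(1/\varepsilon)$, such that:*

1. *The networks differ only in the predictor of one neuron $c$, which is $u_A$ or $u_B$. In $A$ its inputs are $x_1,\dots,x_d$. In $B$ it also has the input $x_0$, with coefficient $\delta$. Moreover, $E_B[(u_B-u_A)^2]\ge1/K$.*
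2. *Every neuron has stationary firing probability at most $p$.*
3. *For any $k$ neurons and any $n$, the joint laws of their spike trains over $n$ consecutive bins in $A$ and in $B$ are within $n\varepsilon$.*
4. *With $x=(x_0,\dots,x_d)$, the pairs $(x(t),X_c(t+1))$, $t=1,\dots,n$, are within $n\varepsilon$ of independent draws from $\mu_A$ in network $A$, and from $\mu_B$ in network $B$.*

Parts 1 and 3 show that Eq. (2) fails with $D(k)+1$ inputs. It fails even if $K\Delta_k$ is replaced by any function of $(k,w,\Delta_k)$ that tends to zero with $\Delta_k$.

To express this in terms of recording time, define a *$k$-neuron procedure* to be one that observes independent stationary sessions, each of at most $k$ neurons. The neurons and the length of a session may depend on earlier sessions. For the interaction from $x_0$ to $c$, sensitivity is the probability of reporting it in $B$, and specificity is the probability of not reporting it in $A$.

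**Corollary** *In the networks of Theorem 2, a $k$-neuron procedure that uses at most $n$ bins in total has*

$$\text{sensitivity}+\text{specificity}\le1+n\varepsilon .$$

*The $L_1L$ regression of $c$ on $x_0,\dots,x_d$, thresholded at $|\delta|/2$, uses at most $2k$ neurons. For all small $\varepsilon$, it has sensitivity and specificity above $0.95$ with a number of bins that does not depend on $\varepsilon$.*

### 3.3 Conclusions from the lower bound

A neuron with two inputs can hide a third from all paired recordings, and a neuron with three inputs can hide a fourth from all triples. The hidden interaction may be excitatory or inhibitory. We may take $|\delta|=4$, the largest strength simulated by Zhao et al. (2012), and $p=0.01$, which is 10 Hz at 1 ms resolution. In terms of the network size, a reliable $k$-neuron procedure needs at least a constant times $\exp(C^{1/K})$ bins.

## 4 Networks with identical covariograms

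In Theorem 2 the two networks are very close but may be distinguishable with enough data. For the classical histograms we can obtain exact equality. There are infinitely many lags and only finitely many coefficients, so we use symmetry to reduce all the conditions to one equation.

### 4.1 Construction

Code spikes as $\pm1$. A neuron has *field* $F$ if its conditional mean is $\tanh F$, where $F$ is linear in the previous bin. A weight $b$ in a field corresponds to a coefficient $4b$ in Eq. (1). Let

$$V=\{v\in\{\pm1\}^3:v_1v_2v_3=1\},$$

a group of order four under coordinatewise multiplication. Fix a real $\beta$, a large integer $M$ and a number $\tau\in[0,1]$, to be chosen. Define $\nu>0$ by $\cosh2\nu=\cosh2M+1$. Table 2 lists the $4M+35$ neurons.

**Table 2** The two networks. Here $i=1,2,3$; $v\in V$; $l=1,\dots,M$; $r_4=r_0$; and $Z_j=\frac12\sum_vz_{j,v}$ for $j\in\{1,2,3,+,-\}$

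| Layer | Neuron | Field |
|---|---|---|
| 0 | $r_0,\dots,r_3$ | $0$ |
| 0 | $\xi_i$ | $\frac{15}{8}MR_i-\sum_{v,l}v_ih_{v,l}$ |
| 0 | $\xi_0$ | $\tau(R_+-R_-)$ |
| 1 | $z_{i,v}$ | $-M\,v\cdot(\xi_i,r_i,r_{i+1})$ |
| 1 | $z_{\pm,v}$ | $\mp M\,v\cdot(\xi_0,r_0,r_1)$ |
| 1 | $\eta_\pm$ | $0$ |
| 2 | $R_i$ | $MZ_i$ |
| 2 | $R_\pm$ | $MZ_\pm+\nu\eta_\pm$ |
| 2 | $h_{v,l}$ in $A$ | $2v\cdot(Z_1,Z_2,Z_3)+\frac\beta2(Z_++Z_-)+Z_+$ |
| 2 | $h_{v,l}$ in $B$ | $2v\cdot(Z_1,Z_2,Z_3)+\frac\beta2(Z_++Z_-)+Z_-$ |

### 4.2 Results

**Theorem 3** *For every real $\beta$ and every sufficiently large $M$, there is $\tau\in(0,1)$ such that any three spike indicators, of any neurons at any times, have the same joint law in the two networks of Table 2. Every neuron has firing probability $1/2$. There are $16M$ interaction coefficients equal to $\beta+2$ in $A$ and $\beta$ in $B$, and $16M$ for which the reverse holds. All other coefficients agree.*

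The expected cross-correlograms, covariograms, JPSTHs and snowflake plots therefore coincide at all lags.

For $\beta=0$, each network has $76M+87$ interactions. Of these, $16M$ excitatory ones are absent from the other network, which is more than a fifth when $M\ge22$. Any rule based on the expected histograms makes at least $16M$ errors in one of the two networks. Taking $\beta=-2$ gives the same conclusion for inhibition, and $\beta=-1$ exchanges excitation with inhibition. In contrast, the $L_1L$ estimates from the full ensemble are consistent in both networks (Lemma 2).

## 5 Discussion

These results support the main premise of Zhao et al. (2012) and quantify it. The advantage of ensemble regression cannot always be recovered by a better reading of the histograms. On the other hand, the whole ensemble need not be observed at once. About half of a neuron's inputs at a time are enough, and Table 1 gives the exact count for uniform guarantees.

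The examples are worst cases. They do not obey Dale's law, and they do not conflict with the success of second-order approximations in randomly connected networks. They have one bin of memory. They thus belong to the general model with lag-specific coefficients, but we have not built them for the version that pools three bins under one coefficient. When all histograms are computed from one simultaneous recording, our results concern their expected values and not their joint sampling fluctuations.

We leave two questions open. The first is whether the exact equality at all lags in Theorem 3 can be extended to correlations of every fixed order. The second is whether the threshold changes when $\|u\|$ is bounded for every neuron, since the auxiliary neurons in Theorem 2 become more reliable as $\varepsilon$ decreases.

## Appendix

We quote one result from cryptography and prove two lemmas. The *view* of a set of parties in a protocol consists of their inputs, their coin tosses and the messages that they receive.

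**Lemma 1** (Ben-Or et al. 1988; full proof in Asharov and Lindell 2017) *Let a deterministic function take one bit string from each of $2k+1$ parties and return one bit string to each. There is a protocol, using fair coins and private messages, that always gives each party its correct output. For every set $T$ of at most $k$ parties, the law of the view of $T$ depends on the inputs only through the inputs and outputs of $T$. For fixed $k$, the protocol is a Boolean circuit of size polynomial in the circuit size of the function.*

This is the case in which all parties follow the protocol, taken over a field of characteristic two.

**Lemma 2** *Let $(x_t,y_t)$ be stationary and ergodic. Suppose that the binary vector $x_t$ has full support and that $y_t$ given $x_t$ follows a logistic model with parameter $\beta^*$. Then the $L_1L$ estimate converges to $\beta^*$ almost surely.*

*Proof* Let $l$ be the log-likelihood of $n$ observations. The estimate at $\gamma_0$ has $l\ge l(\beta^*)-\gamma_0\|\beta^*\|_1$. The estimate chosen by BIC therefore has $l\ge l(\beta^*)-O(\log n)$.

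By the ergodic theorem, $l/n$ converges uniformly on compact sets to a strictly concave function maximized at $\beta^*$. On any sphere about $\beta^*$, we thus eventually have $l\le l(\beta^*)-\kappa n$ for some $\kappa>0$. By concavity the same bound holds outside the sphere, so the estimate eventually lies inside it. ∎

**Lemma 3** *Let $k,\delta,p,d$ be as in Theorem 2. There are laws $\mu_A,\mu_B$ of full support for $(x_0,\dots,x_d,y)$ such that:*

- *any $k$ coordinates have the same law under both;*
- *each coordinate has mean at most $p/2$;*
- *$y$ given $x$ is logistic, with nonzero coefficients for $x_1,\dots,x_d$, and the coefficient of $x_0$ is $0$ under $\mu_A$ and $\delta$ under $\mu_B$.*

*Proof* Call $0,\dots,k-2$ the lower points and $k-1,\dots,d$ the upper points. We first find functions $g_0,g_1$ on $\{0,\dots,d\}$, with $g_0=-1$ on the upper points and $g_1=1$ on the lower points, such that

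$$\sum_jg_0(j)j^r=\sum_jg_1(j)j^r=0\quad(0\le r\le k-2),\qquad\sum_j\big(g_0(j)+g_1(j)\big)j^{k-1}=0.\tag{3}$$

The $k-1$ conditions on $g_0$ alone form a Vandermonde system for its $k-1$ lower values. If $k$ is even, there are $k$ upper points, and the remaining $k$ conditions form a Vandermonde system for the upper values of $g_1$. If $k$ is odd, then $j\mapsto d-j$ exchanges the lower and upper points, and we put $g_1(j)=-g_0(d-j)$. Its moments up to order $k-2$ vanish. Its moment of order $k-1$ is minus that of $g_0$, because $k-1$ is even.

Now let $j=x_1+\dots+x_d$. For $a>|\delta|$ and $0<\zeta\le1$, put

$$u_A=a\Big(j-k+\frac32\Big),\qquad u_B=u_A+\delta\Big(x_0-\frac{j+\zeta}{d+2}\Big),$$

and let $o_A=e^{u_A}$ and $o_B=e^{u_B}$. The sign of $o_B-o_A$ is $s(x)=\operatorname{sign}(\delta)(2x_0-1)$.

As $a\to\infty$, both odds tend to zero at the lower points and to infinity at the upper points, uniformly in $\zeta$. Fix $a$ so large that $g_1(j)-o\,g_0(j)\ge1/2$ for every $x$ and for $o=o_A,o_B$, and that both odds are at most $p/4$ at $x=0$. Define positive measures

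$$\mu_A(x,y)=\frac{o_A^{\,y}\,\big(g_1(j)-o_Bg_0(j)\big)}{\binom dj\,|o_B-o_A|},\qquad\mu_B(x,y)=\frac{o_B^{\,y}\,\big(g_1(j)-o_Ag_0(j)\big)}{\binom dj\,|o_B-o_A|}.$$

They have the required conditional odds, and subtraction gives

$$\mu_B(x,y)-\mu_A(x,y)=s(x)\,g_y(j)\Big/\binom dj .$$

Consider a monomial of degree at most $k$. If it omits $x_0$, its integral against this difference vanishes on summing over $x_0$. Otherwise it is $x_0y\,x_S$ with $|S|\le k-2$, or $x_0x_S$ with $|S|\le k-1$, where $x_S=\prod_{i\in S}x_i$ and $S\subset\{1,\dots,d\}$. The average of $x_S$ at fixed $j$ is a polynomial in $j$ of degree $|S|$, so the integral vanishes by Eq. (3). The two measures therefore have the same total mass and, after normalization, the same $k$-coordinate marginals.

Finally, let $\zeta\to0$. The unnormalized mass at $x=0$ tends to infinity. Elsewhere it stays bounded, since $|u_B-u_A|\ge|\delta|/(d+2)$ there. For small $\zeta$ we thus have $P(x\ne0)\le p/4$ and $P(y=1)\le p/2$ under both laws. ∎

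### Proof of Theorem 1

Write $y=X_c(t)$, $x_i=X_i(t-1)$ and $m=k-2$. Divide the inputs of $c$ in $A$ into disjoint sets $I$ and $J$ of size at most $m$, with at most one input left over if $k$ is even and none if $k$ is odd. Then $u_A=U_I+U_J+h$, where $U_I=\sum_{i\in I}\beta_{ci}(x_i-\frac12)$, $U_J$ is defined likewise, and $h$ depends only on the leftover input. Put

$$q_1=\sigma(h)\big(e^{U_I}+e^{U_J}\big),\qquad q_0=\big(1-\sigma(h)\big)\big(e^{-U_I}+e^{-U_J}\big).$$

Then $q_1=e^{u_A}q_0$, so

$$G:=y(q_0+q_1)-q_1=(q_0+q_1)\big(y-\sigma(u_A)\big).$$

We claim that $G$ has degree at most $k-1$ as a multilinear polynomial. Clearly $q_1$ has degree at most $m+1$. Also,

$$q_0+q_1=\cosh U_I+\cosh U_J+\big(2\sigma(h)-1\big)\big(\sinh U_I+\sinh U_J\big).$$

If $k$ is odd, then $h$ is constant, and this has degree at most $m$. If $k$ is even, then $m$ is even. Each $\sinh$ term is an odd function of at most $m$ centered variables, so it is zero or has degree at most $m-1$. Since $\sigma(h)$ has degree at most one, $q_0+q_1$ again has degree at most $m$. This proves the claim.

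The polynomial $G\,(u_B-u_A)$ thus has degree at most $k$. Now $G$ involves at most $2k-2$ binary variables and $|G|\le2e^{w/2}$, so its absolute coefficients sum to at most $3^{2k-2}\cdot2e^{w/2}$. Those of $G\,(u_B-u_A)$ sum to at most $K'=4w\,3^{2k-2}e^{w/2}$. Its expectation in $A$ is zero, because $E_A[G\mid x]=0$. Therefore

$$K'\Delta_k\ge E_B\big[G\,(u_B-u_A)\big]=E_B\big[(q_0+q_1)\big(\sigma(u_B)-\sigma(u_A)\big)(u_B-u_A)\big].$$

We have $q_0+q_1\ge2e^{-w/2}$, and $\sigma'\ge e^{-w}/4$ on $[-w,w]$. This gives Eq. (2). The last assertion follows from full support. ∎

### Proof of Theorem 2

Take $\mu_A,\mu_B,u_A,u_B$ and $s(x)$ from Lemma 3 and its proof. Let $N\in\{A,B\}$ denote the true network, and let $H$ be a large integer.

*Step 1: a controller.* For each $x$, choose a dyadic rational $\phi(x)$ strictly between $\sigma(u_A(x))$ and $\sigma(u_B(x))$, and put $e(x,y)=s(x)(y-\phi(x))$. There is $\kappa>0$ such that, for every $x$, the conditional mean of $e$ is at least $\kappa$ in $B$ and at most $-\kappa$ in $A$.

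The controller keeps a register containing the last $H$ pairs $(x,y)$. In each round, $y$ is drawn with success probability $\sigma(u_N(x))$, and the register is updated. The controller declares $B$ if the sum of $e$ over the register is positive, and $A$ otherwise. It then uses $H$ fair bits to draw the next $x$, from a law within $2^{d+1-H}$ of the $x$-marginal of the declared law. Its Boolean circuit does not depend on $N$ and has size polynomial in $H$.

From any initial state, each declaration from round $H$ onward is wrong with probability at most $e^{-\kappa^2H/2}$, by Azuma's inequality. Coupling one round at a time shows that any $n$ consecutive pairs after round $H$ are within $n\varepsilon_1$ of independent draws from $\mu_N$, where

$$\varepsilon_1=e^{-\kappa^2H/2}+2^{d+1-H}.$$

*Step 2: distributing the controller.* Take $2k+1$ parties. Since $d+2\le2k$, we can assign the coordinates $x_0,\dots,x_d,y$ to distinct parties. Store the register as the sum modulo 2 of $2k+1$ strings, called shares, with one held by each party.

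In each round, party $i$ supplies its share, its coordinate if it has one, and a fresh uniform string $\omega_i$. Apply Lemma 1 to the following function. It reconstructs the register and forms the sum $\omega$ of the $\omega_i$ modulo 2. It runs the controller with the first $H$ bits of $\omega$. It uses the remaining bits as $2k$ new shares, and chooses the last share so that their sum is the new register. It returns to each party its new share and its new coordinate of $x$, if any.

Let $T$ be a set of at most $k$ parties. Since $T$ omits a party, $\omega$ is uniform and independent of $(\omega_i)_{i\in T}$. The pairs and the register contents depend only on the first $H$ bits of each $\omega$ and on the randomness of $y$. Given these, any $2k$ of the new shares are uniform, independently in each round. Hence the inputs and outputs of $T$ consist of its coordinates of the pairs, together with uniform strings independent of all the pairs.

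Outputs do not depend on the protocol's own coins. Given the inputs of all rounds, the views of $T$ in different rounds are therefore independent, and by Lemma 1 their laws are determined by the inputs and outputs of $T$. The set $T$ holds at most $k$ coordinates, on which $\mu_A$ and $\mu_B$ agree. By Step 1, its views over $n$ consecutive rounds after round $H$ are within $(n+1)\varepsilon_1$ of a law that depends neither on $N$ nor on the initial state.

*Step 3: realization by neurons.* Write one round of the protocol as a layered circuit of fair coins, NOR gates and COPY gates, in which each gate reads only the preceding layer. Layer 0 holds $x$ and the shares. Layer 1 holds $y$, copies of layer 0, and the coins. Identify the output layer $L$ with layer 0. By appending two negations, we may assume that layer 0 consists of NOR gates. The number $\Gamma$ of gates is polynomial in $H$, and each gate's value is a function of one party's view in that round.

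Represent each gate by a pool of neurons, whose value is 1 when at least one of them fires. Below, $S$ is the number of spikes in the gate's input pools.

- A NOR gate other than an $x_i$ has $H$ neurons with predictor $\operatorname{logit}(p/2)-HS$.
- A coin has $H$ neurons without inputs, each with firing probability $1-2^{-1/H}$.
- A COPY gate has one neuron with predictor $H(2X-1)$ for each neuron $X$ of its input pool.
- Each $x_i$ is a single neuron with predictor $H-2HS$.
- The variable $y$ is neuron $c$, with predictor $u_N$.

Compare this with an ideal system in which the gate values follow Step 2 exactly. In each round of the ideal system, each pool of the first two kinds draws an independent pattern from its law with silent inputs, conditioned to be nonempty. It displays that pattern if its value is 1 and is silent otherwise. COPY pools copy exactly. Every ideal neuron is thus the value of its gate multiplied by a pattern bit, which we take to be 1 for $x_i$, $y$ and their copies. The patterns are independent of all gate values, and their law does not depend on $N$. Any $k$ ideal neurons therefore inherit the conclusion of Step 2.

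Given the same preceding layer, a real pool and an ideal pool can be coupled to agree except with probability

$$\varepsilon_2=(1-p/2)^H+He^{-H}.$$

*Step 4: the bounds.* Group the variables in layer $l$ at time $t$ according to $t-l$ modulo $L$. We call these $L$ groups strands. Given the state at time $-(H+2)L$, the strands evolve independently. Couple each one to an ideal system from its first visit to layer 0.

The bins $1,\dots,n$ meet at most $n$ rounds of each strand, all later than round $H$, and at most $n+H+3$ rounds are needed in total. The distances in parts 3 and 4 are therefore at most

$$2L\big[(n+1)\varepsilon_1+(n+H+3)\Gamma\varepsilon_2\big].$$

Here $L$ and $\Gamma$ are polynomial in $H$, while $\varepsilon_1$ and $\varepsilon_2$ are exponentially small. A choice $H=O(\log(1/\varepsilon))$ makes the bound at most $n\varepsilon$ for all $n\ge1$. There are at most $\Gamma H$ neurons, and all coefficients are $O(H)$.

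By part 4, the neurons $x_i$ and $c$ fire with probability at most $p/2+\varepsilon$. Other NOR neurons and coin neurons fire with probability at most $p/2$ when $H$ is large. A chain of copies adds at most $Le^{-H}$. This proves part 2. Finally,

$$E_B\big[(u_B-u_A)^2\big]\ge\big(\mu_B(x_0=1)-\varepsilon\big)\,\delta^2/(d+2)^2,$$

which completes part 1. ∎

### Proof of the Corollary

Couple the experiments in $A$ and $B$ one session at a time. While they agree, a session of length $n_j$ separates them with probability at most $n_j\varepsilon$, by part 3. The total probability is at most $n\varepsilon$, which gives the first claim.

By Lemma 2, there is $n_0$ such that the thresholded $L_1L$ estimate errs with probability at most $0.01$ on $n_0$ independent draws from $\mu_A$ or $\mu_B$. By part 4, its error probability in either network is at most $0.01+n_0\varepsilon$. ∎

### Proof of Theorem 3

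The statement about coefficients can be read from Table 2. The baselines agree because each neuron has the same sum of weights in $A$ and $B$. No field has a constant term, so all odd moments vanish. The law of three signs is determined by its moments, so it suffices to match second moments. The three strands, defined as in Step 4 above, are independent under the unique stationary law, and we consider one of them.

*Step 1: symmetries.* A round takes $\xi=(\xi_0,\dots,\xi_3)$ from the preceding round. It produces $r,z,\eta,h,R$ and a new vector $\xi'$. Let $s=\xi_0\xi_1\xi_2\xi_3$ and $S_i=\xi_ir_ir_{i+1}$ for $i=0,\dots,3$. Given the earlier rounds, $S$ is uniform on the sign vectors with product $s$.

The triple $(\xi_i,r_i,r_{i+1})$ equals $S_iw$ for some $w\in V$. Moreover, $v\cdot w$ is $3$ for $v=w$ and $-1$ for the other $v\in V$. Hence

$$Z_i=S_iW_i\quad(i=1,2,3),\qquad Z_\pm=\pm S_0W_\pm,\tag{4}$$

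where the five $W$'s are independent and identically distributed, and independent of $r$ and the earlier rounds. They take values in $\{0,\pm1,\pm2\}$, and $P(W=1)\to1$ as $M\to\infty$.

Thus the conditional law of $Y=(Z,\eta,h,R,\xi')$ given the earlier rounds depends only on $s$. In both networks, it is invariant under:

(a) changing the signs of all coordinates;

(b) for $w\in V$, multiplying $Z_i,R_i,\xi_i'$ by $w_i$ for $i=1,2,3$, and replacing $h_{v,l}$ by $h_{vw,l}$.

By (a) and (b), all moments of $\xi'$ of orders one to three in distinct coordinates vanish. The stationary law of $\xi$ is therefore $(1+\theta\,\xi_0\xi_1\xi_2\xi_3)/16$, where $\theta=E[s]$.

Now change the signs of $r_j,\xi_j,\xi_{j-1}$, with indices modulo 4. This preserves the law of $(\xi,r)$. It multiplies the triple with index $j$ by $(-1,-1,1)$ and the triple with index $j-1$ by $(-1,1,-1)$. It thus permutes neurons within the groups $z_{i,\cdot}$ and fixes $Z$. These two vectors generate $V$, so

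$$E[r_j\mid Z]=0,\qquad E[z_{i,v}\mid Z]=Z_i/2\quad\big(i\in\{1,2,3,+,-\}\big).\tag{5}$$

*Step 2: reduction to $Y$.* We show that all second moments agree if those of $Y$ do.

Within a round, a pair drawn from $(r,z)$ depends on at most two coordinates of $\xi$, and these are uniform in both networks. The variables $(\eta,h,R,\xi')$ are conditionally independent of $(r,z)$ given $Z$. By Eq. (5), a mixed pair has a moment that is zero or half of a second moment of $Y$. The remaining pairs lie in $Y$.

Given the earlier rounds, $r$ and $Y$ have mean zero, by (a). Each $z$ has conditional mean equal to a fixed multiple of one coordinate of $\xi$. Moments between consecutive rounds therefore reduce to moments within a round. Moments between more distant rounds vanish.

*Step 3: reduction to one equation.* Let $\iota$ exchange the subscripts $+$ and $-$ in $Y$ and change the sign of $\xi_0'$. By Eq. (4) and Table 2, the law of $Y$ in $B$ given $s$ is the image under $\iota$ of its law in $A$ given $-s$. Since $\iota$ also reverses the next value of $s$, the two-state chain $s$ in $B$ is the negative of that in $A$. The stationary law of $Y$ in $B$ is thus the image under $\iota$ of that in $A$.

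Call $Z_\pm,\eta_\pm,R_\pm,\xi_0'$ the moved coordinates. Their joint law is the same in both networks, because they are generated in the same way from the fair sign $S_0$. The joint law of the other coordinates is also the same, because $\iota$ fixes them. By (b), a moved coordinate is uncorrelated with $Z_i,R_i,\xi_i'$ for $i=1,2,3$. Only its correlation with $h=h_{v,l}$ remains, and by (b) and exchangeability this does not depend on $(v,l)$.

Averaging over $\eta_\pm$ and using the definition of $\nu$, we obtain for $Z_\pm\in\{0,\pm1,\pm2\}$

$$E[R_\pm\mid Z]=\frac{\sinh2MZ_\pm}{\cosh2MZ_\pm+\cosh2\nu}=\rho Z_\pm,\qquad\rho=\frac{\sinh2M}{2\cosh2M+1}.$$

Also, $E[\xi_0'\mid R_+,R_-]=\frac12\tanh(2\tau)(R_+-R_-)$. Given $Z$, the neuron $h$ is independent of $(\eta_\pm,R_\pm,\xi_0')$. Put $\psi(\tau)=\frac12E_A[h(Z_+-Z_-)]$. Then

$$E_A[h\eta_\pm]=0,\qquad E_A[hR_\pm]=\rho E_A[hZ_\pm],\qquad E_A[h\xi_0']=\rho\tanh(2\tau)\,\psi(\tau).$$

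These moments and $E_A[hZ_\pm]$ are all unchanged by $\iota$ if $\psi(\tau)=0$.

*Step 4: solving the equation.* Let $M\to\infty$ with $\tau$ fixed. With probability tending to one, $Z_i=R_i=S_i$ for $i=1,2,3$ and $Z_\pm=\pm S_0$. The field of $h_{v,l}$ in $A$ is then $2v\cdot(S_1,S_2,S_3)+S_0$. As $v$ ranges over $V$, this takes the values $S_0(7,-1,-1,-1)$ if $s=1$, and $S_0(-5,3,3,3)$ if $s=-1$.

Since $\sum_{v\in V}v=0$, the law of large numbers gives $M^{-1}\sum_{v,l}v_ih_{v,l}-c_sS_i\to0$ in probability, where

$$c_+=\tanh7+\tanh1\approx1.762,\qquad c_-=\tanh5+\tanh3\approx1.995.$$

Because $c_+<15/8<c_-$, we have $\xi_i'=sS_i$ for $i=1,2,3$ with probability tending to one. In that case $\xi_1'\xi_2'\xi_3'=S_0$. As $\rho\to1/2$, it follows that

$$\theta=E_A[\xi_0'S_0]+o(1)\to\tfrac12\tanh2\tau.$$

The same lists of fields give $\psi(\tau)=\frac{1+\theta}2m_++\frac{1-\theta}2m_-+o(1)$, where

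$$m_+=\tfrac14(\tanh7-3\tanh1)\approx-0.321,\qquad m_-=\tfrac14(3\tanh3-\tanh5)\approx0.496.$$

The limit of $\psi(0)$ exceeds $0.08$, and the limit of $\psi(1)$ is below $-0.10$. For fixed $M$, the stationary law is continuous in $\tau$. For every sufficiently large $M$, the function $\psi$ therefore has a zero in $(0,1)$. ∎

## References

Asharov, G., & Lindell, Y. (2017). A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology, 30*, 58–151.

Ben-Or, M., Goldwasser, S., & Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *Proc. 20th ACM Symposium on Theory of Computing* (pp. 1–10).

Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., & Simon, H. U. (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning, 30*, 89–123.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO 2016*.

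Brody, C. D. (1999). Correlations without synchrony. *Neural Computation, 11*, 1537–1551.

De Santis, E., Galves, A., Nappo, G., & Piccioni, M. (2022). Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. *Stochastic Processes and their Applications, 149*, 224–247.

Gerstein, G. L., & Perkel, D. H. (1972). Mutual temporal relationships among neuronal spike trains. *Biophysical Journal, 12*, 453–473.

Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. In *CRYPTO 2003* (pp. 463–481).

Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., & Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

McCulloch, W. S., & Pitts, W. (1943). A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics, 5*, 115–133.

Mishchenko, Y. (2016). Consistent estimation of complete neuronal connectivity in large neuronal populations using sparse "shotgun" neuronal activity sampling. *Journal of Computational Neuroscience, 41*, 157–184.

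Perkel, D. H., Gerstein, G. L., & Moore, G. P. (1967). Neuronal spike trains and stochastic point processes II. Simultaneous spike trains. *Biophysical Journal, 7*, 419–440.

Perkel, D. H., Gerstein, G. L., Smith, M. S., & Tatton, W. G. (1975). Nerve-impulse patterns: A quantitative display technique for three neurons. *Brain Research, 100*, 271–296.

Simeon, Q. (2026). Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator. arXiv:2603.18497.

Soudry, D., Keshri, S., Stinson, P., Oh, M., Iyengar, G., & Paninski, L. (2015). Efficient "shotgun" inference of neural connectivity from highly sub-sampled activity data. *PLoS Computational Biology, 11*, e1004464. Preprint: arXiv:1309.3724.

Vuffray, M., Misra, S., Lokhov, A. Y., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems* (Vol. 29).

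Wakhloo, A. J., & Mizera, S. (2026). Connectivity from activity in spiking neural networks. arXiv:2611.21592.

Zhao, M., Batista, A., Cunningham, J. P., Chestek, C., Rivera-Alvidrez, Z., Kalmar, R., Ryu, S., Shenoy, K., & Iyengar, S. (2012). An $L_1$-regularized logistic model for detecting short-term neuronal interactions. *Journal of Computational Neuroscience, 32*, 479–497.
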